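# When Does It Pay to Deny Safe Queries? The Optimal Utility of Auditing Random Sums

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An auditor may deny a query that is safe now in order to answer more queries later. We determine what this is worth, as $n\to\infty$, when $T$ independent, uniformly random sum queries are posed to a static database of $n$ unbounded real values under classical compromise. Running time is unrestricted.

Let $p=2^{-n}\binom{n}{\lfloor n/2\rfloor}\sim\sqrt{2/(\pi n)}$. The best online auditor that knows $T$ answers $(1+o(1))\max\{\min(T,n),Tp\}$ queries in expectation. To first order, the usual greedy auditor is therefore optimal up to $T\approx\sqrt{\pi/2}\,n^{3/2}$ and no further. When $Tp\ge(1+\varepsilon)n$ we also find the next term: the optimum is $Tp+(2+o(1))n/\log_2n$. If $T$ is unknown, the best fraction of the optimum that can be guaranteed tends to $1/2$.

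For $T$ of order $n^{3/2}$ we give the limiting optimum for every amount of lookahead. In particular, an auditor that sees all queries in advance begins to gain a constant factor over the greedy auditor at $T\approx\frac12(n/e)^{3/2}$.

## 1. INTRODUCTION

Suppose that a company lets analysts ask for the total salary of any group of its $n$ employees, provided that no single salary can be deduced from the answers. The standard auditor for this task is *greedy*: it answers every query that is safe at the moment it is posed. Each answer, however, restricts what can be answered afterwards.

Nabar, Marthi, Kenthapadi, Mishra and Motwani [15] proposed measuring the *utility* of an auditor by the expected number of answers it gives to a sequence of uniformly random queries. They proved that the greedy auditor first denies after $\Theta(n)$ queries in expectation. They also mentioned denying safe queries as a possible strategy for non-uniform query distributions. We ask about the uniform distribution itself: *what is the greatest utility that any auditor can deliver on $T$ random queries?*

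There is a simple alternative to being greedy. The *balanced* auditor splits the records into two halves and answers only those queries that take equally many records from each half. It denies almost everything from the outset, but it answers a fraction $p\sim\sqrt{2/(\pi n)}$ of the queries forever. The greedy auditor gives about $n$ answers and then essentially stops. An easy argument bounds the utility of any online auditor by $n+Tp$, and one might hope to approach this sum by combining the two strategies.

Our main result is that the optimum is the *maximum* of the two utilities, up to a factor $1+o(1)$. Once the balanced auditor is ahead by a constant factor, the most that can be added to its utility is $(2+o(1))n/\log_2n$ answers. An auditor that is not told $T$ can asymptotically guarantee no more than it gets by tossing a coin between the two.

The answer changes if queries are submitted ahead of time. For $T=\Theta(n^{3/2})$ we obtain a formula for the optimum of an auditor that sees $L$ queries ahead. Lookahead $o(n^{3/2})$ gains nothing to first order. Full knowledge of the sequence gains nothing to first order until $T\approx\frac12(n/e)^{3/2}$, and it gains a factor above $2.5$ when $Tp\approx n$.

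All results are asymptotic in $n$ and concern static, unbounded real data under classical compromise. The upper bounds hold for auditors of any running time. The auditors that attain the second-order term and the gain from lookahead use exhaustive search.

Section 2 covers earlier work and the tools we need. Section 3 studies the vectors that certify safety. Sections 4 and 5 treat auditing with and without lookahead, and Section 6 concludes. Three proofs are deferred to the appendix.

## 2. BACKGROUND

### 2.1 Related Work

The greedy sum auditor is due to Chin and Ozsoyoglu [4], who also showed that maximizing the number of answered queries from a given list is NP-hard. Simulatability was introduced in [12]. All auditors that we construct ignore the data when deciding, so they are simulatable.

In [14] it is shown that the largest safe family of sum queries has $\binom{n}{\lfloor n/2\rfloor}$ members. The balanced auditor uses that family. Griggs [10] connects this problem with the Littlewood–Offord problem, and variants are treated in [1]. These results describe the limit $T\to\infty$ for fixed $n$, while [15] analyzes the greedy auditor for $T=O(n)$. We know of no earlier determination of the optimum between these ranges.

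Several of our methods come from elsewhere. Sorting hyperplanes by the number of cube vertices they contain is standard in random matrix theory [11]. We use the inverse Littlewood–Offord theorem of Nguyen and Vu [17], followed by a Fourier estimate to recover a sharp constant, as in [16]. Lemma 2 is a sample compression argument [13].

Excluding many well-separated solutions at once is the multi-overlap method of [18], which was applied to online discrepancy minimization in [9]. Second moment computations for sign vectors in the kernel of a random matrix appear in [3], and the quantity $2n/\log_2n$ is familiar from coin weighing [6]. Strengthening a weak second moment bound by concentration is an idea of Frieze [8].

### 2.2 Preliminaries

**Auditors and Utility:** The dataset is $x\in\mathbb R^n$, and the query $q\in\{0,1\}^n$ asks for $\langle q,x\rangle$. A set of queries is *safe* if it determines no $x_i$, that is, if its span contains no unit vector $e_i$. The queries $q_1,\dots,q_T$ are independent and uniform, and do not depend on $x$.

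An auditor answers or denies each query and must always keep the answered set safe. It has *lookahead* $L$ if its decision on $q_t$ uses no query after $q_{t+L}$. It knows $n$ and $T$, and may use $x$ and random coins. Let $X$ be the number of answered queries, and let $U_L(n,T)$ be the largest possible value of $E[X]$. Thus $U_0$ is the online optimum and $U_T$ is the offline optimum. In bounding $U_L$ from above we may fix the data and the coins.

**Witnesses:** We work over $\mathbb Q$. A vector is *full* if none of its entries is zero. The *kernel* of a set of queries is its orthogonal complement, and a *witness* is a full vector in the kernel. A set is safe exactly when its kernel lies in no coordinate hyperplane. A vector space over $\mathbb Q$ is not a finite union of proper subspaces, so a set is safe exactly when it has a witness.

A query *hits* a vector, or a set $S$ of vectors, if it is orthogonal to it. Write $\rho(S)$ for the probability that a random query hits $S$. Put $p_0=1$,
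$$p_k=2^{-k}\binom{k}{\lfloor k/2\rfloor}=(1+O(1/k))\sqrt{2/(\pi k)},\qquad p=p_n .$$
Erdős [5] proved that $\rho(v)\le p$ for every full $v$. Equality holds for *balanced sign vectors*, which have $\lfloor n/2\rfloor$ entries $-1$ and all other entries $1$.

**Two Simple Auditors:** The balanced auditor answers the queries that hit a fixed balanced sign vector. Its utility is $Tp$.

A random $n\times n$ 0-1 matrix is singular with probability $2^{-(1-o(1))n}$ [19]. Hence, except with probability $2^{-(1-o(1))n}$, all maximal minors of the first $n-1$ queries are nonzero. Cramer's rule then gives a witness. The greedy auditor answers these queries and afterwards answers only queries in their span. Its utility is therefore at least $(1-o(1))\min(T,n)$ and at most $n-1+T2^{-(1-o(1))n}$.

LEMMA 1. *Suppose that at some moment the kernel of the answered queries has dimension $D$ and every witness $v$ has $\rho(v)\le r$. Then an online auditor answers at most $Mr+D$ of the next $M$ queries in expectation. In particular, $U_0(n,T)\le Tp+n$.*

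PROOF. At most $D$ answers lower the dimension of the kernel. Any other answered query hits the whole current kernel. That kernel contains a witness, so each query hits it with conditional probability at most $r$. □

**Littlewood–Offord Theorems:** Let $b$ be even. If the columns of a $k\times n$ matrix $A$ can be split into $b$ classes, each of rank $k$, then $\Pr\{Aq=0\}\le p_b^k\le b^{-k/2}$ [7, Theorem 1.11]. It follows that if $S$ is a $k$-dimensional subspace whose nonzero vectors all have more than $kb$ nonzero entries, then
$$\rho(S)\le b^{-k/2}.\tag{1}$$
Indeed, a matrix whose rows form a basis of $S$ keeps rank $k$ when any $kb$ columns are deleted. So $b$ disjoint column bases can be chosen greedily.

A *proper symmetric progression of rank $k$* is a set $\Gamma=\{\sum_{a=1}^k j_ag_a: j_a\in\mathbb Z,\ |j_a|\le K_a\}$ in which all these sums are distinct. We use the following consequence of [17, Theorem 2.5]. Fix $C>0$ and $0<\eta<1$. If $\rho(v)\ge n^{-C}$ and $n^\eta\le n'\le n$, then all but $n'$ entries of $v$ lie in such a progression of rank $k=O(1)$ with
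$$|\Gamma|=O\big(\rho(v)^{-1}(n')^{-k/2}\big).\tag{2}$$
The implied constants depend only on $C$ and $\eta$.

**Binomial Tails:** Let $I(y,\lambda)=y\ln(y/\lambda)-y+\lambda$. If $B$ is binomial with mean at most $\lambda n$, then for $y\ge\lambda$ and $m>0$ the Chernoff bound gives
$$\Pr\{B\ge yn\}\le e^{-nI(y,\lambda)},\qquad \Pr\{B\ge m\}\le(eE[B]/m)^m.\tag{3}$$
For $\lambda,h>0$, let $\mu(\lambda,h)$ be the unique $y>\lambda$ with $I(y,\lambda)=h$. Setting $\mu(0,h)=0$ extends $\mu$ continuously.

**Entropy:** For $\sigma\ge1$ define
$$H(\sigma)=\inf_{\beta>0}\big(\beta\sigma^2+\ln Z(\beta)\big),\qquad Z(\beta)=\sum_{k\in\mathbb Z\setminus\{0\}}e^{-\beta k^2}.$$
This is the largest entropy of a distribution on the nonzero integers with second moment at most $\sigma^2$. For $\sigma>1$ it is attained by $\nu(k)=e^{-\beta k^2}/Z(\beta)$, where $\beta$ makes the second moment equal to $\sigma^2$. The function $H$ is continuous and increasing, and $H(1)=\ln2$. Moreover,
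$$H(\sigma)\le\ln(\sigma\sqrt{2\pi e}),\quad\text{and the difference tends to 0 as }\sigma\to\infty.\tag{4}$$
Both claims follow from $\sqrt{\pi/\beta}-2\le Z(\beta)\le\sqrt{\pi/\beta}$, since the optimal $\beta$ tends to 0 as $\sigma\to\infty$.

## 3. WITNESSES FOR RANDOM QUERIES

We first show that an auditor which gives noticeably more than $n$ answers must have a witness that is hit with probability of order $p$. We then show that such a witness is nearly determined by the first $O(n/\log n)$ answers.

### 3.1 Counting Witnesses

A family of subspaces *covers* a set of vectors if its union contains that set. The next lemma lets us take a union bound over a cover.

LEMMA 2. *Let $\mathcal W$ be a finite family of subspaces of dimension at most $d$, and draw $M$ random queries. The probability that at least $m$ of them hit some set $S$ that lies in a member of $\mathcal W$ and has $\rho(S)\le r$ is at most*
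$$|\mathcal W|\,(M+1)^d\,\Pr\{\mathrm{Bin}(M,r)\ge m-d\}.$$

PROOF. For $W\in\mathcal W$ and a set $J$ of indices, let $W_J$ consist of the vectors of $W$ orthogonal to all $q_t$ with $t\in J$. Suppose that $S\subseteq W$ is as in the statement, and let $J$ index the queries that hit $S$. Some $B\subseteq J$ with $|B|\le d$ has $W_B=W_J\supseteq S$. Then $\rho(W_B)\le r$, and at least $m-d$ queries outside $B$ hit $W_B$.

For fixed $W$ and $B$, the queries outside $B$ are independent of $W_B$. So this event has probability at most $\Pr\{\mathrm{Bin}(M,r)\ge m-d\}$. There are at most $(M+1)^d$ choices of $B$. □

For $\sigma\ge1$, let $\mathcal V(\sigma)$ be the set of full vectors $v$ with $\rho(v)\ge p/\sigma$. The following lemma is proved in Appendix A.

LEMMA 3. *(a) Uniformly for $1\le\sigma\le n^{0.1}$, the set $\mathcal V(\sigma)$ is covered by $e^{(H(\sigma)+o(1))n}$ subspaces of dimension $O(n^{0.9})$.*

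*(b) Fix $C>0$ and $0<\eta<1$. For large $n$ and all $1\le\sigma\le n^C$, it is covered by at most $(5\sigma)^{(1+\eta)n}$ subspaces of dimension $O(n^{1-\eta/10})$.*

For the rest of this section assume that $Tp/n\to\tau\in(0,\infty)$, so that $T=\Theta(n^{3/2})$. An event has *overwhelming probability* if it fails with probability at most $\exp(-n^{\Omega(1)})$. Such failures contribute $o(1)$ to $E[X]$.

LEMMA 4. *For each $0<\varepsilon<1$ there is a constant $\bar\sigma$ such that, with overwhelming probability, every full vector outside $\mathcal V(\bar\sigma)$ is hit by fewer than $(1+\varepsilon)n$ of the $T$ queries.*

PROOF. Let $C=2+3/\varepsilon$. For vectors with $\rho(v)\le n^{-C}$, apply Lemma 2 with $\mathcal W=\{\mathbb Q^n\}$. By (3), the failure probability is at most $n^{2n}n^{(2-C)\varepsilon n}=n^{-n}$.

Every other full vector outside $\mathcal V(\bar\sigma)$ satisfies $p/\sigma\le\rho(v)<2p/\sigma$ for one of the $O(\log n)$ values $\sigma=2^j\bar\sigma\le n^C$ with $j\ge1$. For each such value, Lemma 2 and Lemma 3(b) with $\eta=\varepsilon/3$ bound the failure probability by
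$$(5\sigma)^{(1+\varepsilon/3)n}\,e^{o(n)}\left(\frac{2e(\tau+1)}{\sigma}\right)^{(1+2\varepsilon/3)n}.$$
This is at most $e^{-n}$ if $\bar\sigma$ is large enough. □

### 3.2 Early Answers Commit the Auditor

LEMMA 5. *Fix $\sigma\ge1$ and $\varepsilon>0$, and let $m=\lceil(2H(\sigma)+\varepsilon)n/\ln n\rceil$. There is a constant $0<c<1$ such that the following holds with overwhelming probability. For every choice of $m$ of the $T$ queries, their witnesses in $\mathcal V(\sigma)$ are covered by at most $\exp(n^{1-c})$ subspaces of dimension at most $n^{1-c}$.*

PROOF. Write $h=H(\sigma)$. Choose a small $\gamma>0$ and then a large integer $k$ so that
$$(h+\varepsilon/2)\big((1-\gamma)k-1\big)>kh.$$
Let $b=2\lceil n^{1-\gamma}\rceil$. Call a subspace *spread* if each of its nonzero vectors has more than $kb$ nonzero entries.

A $k$-dimensional spread subspace spanned by members of $\mathcal V(\sigma)$ lies in a sum of $k$ subspaces from Lemma 3(a). By (1), it is hit with probability at most $b^{-k/2}$. Apply Lemma 2 to these sums, with $d=O(n^{0.9})$. Since $T/m=n^{1/2+o(1)}$, the probability that $m$ queries hit some such subspace is at most
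$$e^{(kh+o(1))n}\left(\frac{eTb^{-k/2}}{m-d}\right)^{m-d}
=\exp\Big(n\big[kh-(h+\varepsilon/2)((1-\gamma)k-1)+o(1)\big]\Big).$$
This is $e^{-\Omega(n)}$, so assume that the event does not occur.

Fix $m$ queries and let $R$ be the set of their witnesses in $\mathcal V(\sigma)$. Among the spread subspaces spanned by at most $k$ members of $R$, take one of largest dimension and call it $S$. By assumption, $\dim S<k$.

If $v\in R\setminus S$, then $S+\mathbb Qv$ is not spread. It therefore contains a nonzero vector $z$ with at most $kb$ nonzero entries. Since $z\notin S$, we have $v\in S+\mathbb Qz$. Hence $R$ is covered by the subspaces $S+\mathrm{span}\{e_i:i\in J\}$ with $|J|\le kb$. There are at most $(n+1)^{kb}$ of these, so we may take $c=\gamma/2$. □

Let $N_L(v)$ be the largest number of hits on $v$ among $L$ consecutive queries, with $N_0(v)=0$.

LEMMA 6. *Fix $\sigma\ge1$ and $\varepsilon>0$. For any auditor with lookahead $L\le T$, with overwhelming probability every witness $v\in\mathcal V(\sigma)$ of the final answered set satisfies*
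$$X\le(2H(\sigma)+2\varepsilon)\frac n{\ln n}+N_L(v)+(T-L)\rho(v).$$

PROOF. Take $m$ and $c$ from Lemma 5. There is nothing to prove if $X<m$. Otherwise let $q_s$ be the $m$th answered query. Condition on $s$ and on the queries up to index $\min(s+L,T)$. These queries determine all decisions up to time $s$. So the later queries, of which there are at most $T-L$, are still independent and uniform.

The set $R$ of witnesses in $\mathcal V(\sigma)$ for the first $m$ answered queries is now fixed. By Lemma 5 we may discard the conditionings in which $R$ lacks a cover of the stated size and dimension.

Put $\Delta=n^{1-c/3}$. Apply Lemma 2 to this cover and the later queries, with threshold $(T-L)r+\Delta$, for each $r=j/T$ with $0\le j\le\lceil Tp\rceil$. Each binomial has mean at most $(T-L)r=O(n)$, so its tail probability is $\exp(-\Omega(n^{1-2c/3}))$. The other factors in the union bound amount to $\exp(O(n^{1-c}\ln n))$. Thus, with overwhelming probability, every $v\in R$ is hit by at most $(T-L)\rho(v)+\Delta+1$ later queries.

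A final witness $v\in\mathcal V(\sigma)$ belongs to $R$ and is hit by every answered query. There are $m$ answers up to time $s$ and at most $N_L(v)$ in the next $L$ steps. Since $\Delta=o(n/\ln n)$, the bound follows. □

## 4. AUDITING WITH LOOKAHEAD

An auditor with lookahead can inspect the first $L$ queries and choose a witness that they hit unusually often. Integer vectors with entries of size about $\sigma$ are hit at rate only $p/\sigma$, but there are about $e^{H(\sigma)n}$ of them to choose from. The next lemma, proved in Appendix B, quantifies this trade-off.

LEMMA 7. *Suppose that $Lp/n\to\ell\in(0,\infty)$, and fix $\sigma>1$ and $\varepsilon>0$. With probability $1-o(1)$, some full vector $v$ with $\rho(v)\ge(1-\varepsilon)p/\sigma$ is hit by at least $(\mu(\ell/\sigma,H(\sigma))-\varepsilon)n$ of $L$ random queries.*

To first order, it is always optimal either to commit to such a vector at the start or to be greedy.

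THEOREM 1. *Suppose that $Tp/n\to\tau\in(0,\infty)$ and $Lp/n\to\ell$, where $0\le L\le T$. Then*
$$\frac{U_L(n,T)}n\longrightarrow F(\tau,\ell):=\max\left\{1,\ \sup_{\sigma\ge1}\left[\mu\Big(\frac\ell\sigma,H(\sigma)\Big)+\frac{\tau-\ell}\sigma\right]\right\}.$$
*In particular, $F(\tau,0)=\max(1,\tau)$.*

PROOF. We begin with the lower bound. The greedy auditor attains the value 1. If $\ell=0$, the balanced auditor attains $\tau$. If $\ell>0$, choose $v$ from the first $L$ queries as in Lemma 7, taking any full vector if the search fails. Answer exactly the queries that hit $v$. The last $T-L$ queries are independent of $v$, so each is answered with probability $\rho(v)$. Letting $\varepsilon\to0$ gives the bracketed value for every $\sigma>1$. The case $\sigma=1$ follows by continuity.

For the upper bound, fix $\varepsilon$, take $\bar\sigma$ from Lemma 4, and let $v$ be a final witness. All of the following statements hold with overwhelming probability. If $v\notin\mathcal V(\bar\sigma)$, then $X\le(1+\varepsilon)n$.

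For the other case, fix $\delta>0$ and a grid $1=\sigma_0<\dots<\sigma_J=\bar\sigma$ of mesh at most $\delta$. Then $p/\sigma_{j+1}\le\rho(v)\le p/\sigma_j$ for some $j$. For each $j$, apply Lemma 2 to every window of $L$ queries, using $r=p/\sigma_j$ and the cover of $\mathcal V(\sigma_{j+1})$ from Lemma 3(a). By (3), outside an event of probability $e^{-\delta n+o(n)}$,
$$N_L(v)\le\mu\big(\ell/\sigma_j+\delta,\ H(\sigma_{j+1})+\delta\big)\,n+O(n^{0.9}).$$
Lemma 6, applied with $\bar\sigma$, now gives
$$X/n\le\mu\big(\ell/\sigma_j+\delta,\ H(\sigma_{j+1})+\delta\big)+(\tau-\ell)/\sigma_j+o(1).$$
The functions $\mu$ and $H$ are uniformly continuous on the compact ranges involved. So the right side is at most $F(\tau,\ell)+\varepsilon$ for small $\delta$ and large $n$. □

**Offline auditing:** The case $L=T$ asks for the largest safe subset of the queries. It has a sharp threshold.

THEOREM 2. *Let $\tau^*=(2\pi e^3)^{-1/2}$, which corresponds to $T\sim\frac12(n/e)^{3/2}$. Then $F(\tau,\tau)=1$ for $\tau\le\tau^*$, and $F(\tau,\tau)>1$ for $\tau>\tau^*$. If $Tp/n$ tends to $0$ or to $\infty$, then $U_T(n,T)=(1+o(1))\max\{\min(T,n),Tp\}$.*

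PROOF. When $\tau/\sigma<1$, the inequality $\mu(\tau/\sigma,H(\sigma))>1$ is equivalent to $I(1,\tau/\sigma)<H(\sigma)$. We have
$$I(1,\tau/\sigma)=\ln(\sigma\sqrt{2\pi e})+\ln(\tau^*/\tau)+\tau/\sigma.$$
By (4), this exceeds $H(\sigma)$ for all $\sigma$ if $\tau\le\tau^*$. It falls below $H(\sigma)$ for large $\sigma$ if $\tau>\tau^*$. This proves the first claim.

In the second claim, the lower bound comes from the two simple auditors. If $Tp/n\to0$, the upper bound holds because the offline optimum is at most $T$, is monotone in $T$, and equals $(1+o(1))n$ at $\tau^*$.

For the remaining case, fix $\varepsilon>0$. If $\tau$ is a large enough constant, then (4) gives, for all $\sigma\ge1$,
$$I\big((1+\varepsilon)\tau,\tau/\sigma\big)\ge\tau\big(I(1+\varepsilon,1)+\varepsilon\ln\sigma\big)\ge H(\sigma).$$
Hence $F(\tau,\tau)\le(1+\varepsilon)\tau$. Subsets of safe sets are safe, so we may split the queries into blocks of length $\lceil\tau n/p\rceil$ and add the bounds for the blocks. □

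As an example, take $\tau=1$ and $\sigma^2=1.45$. The symmetric distribution with mass $0.85$ on $\{\pm1\}$ and $0.15$ on $\{\pm2\}$ shows that $H(\sigma)>1.11$, whereas $I(2.5,1/\sigma)<1.09$. So $F(1,1)>2.5$, while $F(1,0)=1$.

## 5. ONLINE AUDITING

### 5.1 A Known Number of Queries

THEOREM 3. *Uniformly in $T\ge1$,*
$$U_0(n,T)=(1+o(1))\max\{\min(T,n),\,Tp\}.$$

PROOF. The two simple auditors give the lower bound. For the upper bound it suffices to consider sequences along which $Tp/n$ has a limit $\tau\in[0,\infty]$. If $\tau$ is $0$ or $\infty$, use $U_0\le\min(T,Tp+n)$ from Lemma 1. Otherwise use Theorem 1 with $L=0$. □

The balanced auditor can be improved slightly by postponing the choice of its two halves. Call a query *even* if it involves an even number of records. Only even queries can hit a sign vector.

> 1: Let $m=\lfloor(2-\varepsilon)n/\log_2n\rfloor$, and let $\mathcal B$ be the set of balanced sign vectors.
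>
> 2: Until $m$ even queries have arrived, answer a query exactly when it hits some member of $\mathcal B$. After each answer, remove from $\mathcal B$ the vectors that the query does not hit.
>
> 3: Fix any $v\in\mathcal B$. From then on, answer exactly the queries that hit $v$.

**Algorithm 1: Balanced Auditor with a Delayed Choice**

The set $\mathcal B$ never becomes empty, so the answered set is always safe. The next lemma is proved in Appendix C.

LEMMA 8. *Fix $0<\varepsilon<1$. With probability $1-o(1)$, some balanced sign vector is hit by all of $m=\lfloor(2-\varepsilon)n/\log_2n\rfloor$ independent, uniformly random even queries.*

THEOREM 4. *If $\liminf Tp/n>1$, then*
$$U_0(n,T)=Tp+(2+o(1))\frac n{\log_2n}.$$

PROOF. Step 2 of Algorithm 1 needs $2m=o(T)$ queries in expectation. By Lemma 8, it yields $m$ answers with probability $1-o(1)$. Step 3 yields at least $(T-2m)p=Tp-O(\sqrt n)$ answers in expectation. Letting $\varepsilon\to0$ proves the lower bound.

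For the upper bound we may pass to a subsequence on which $Tp/n\to\tau\in(1,\infty]$. Suppose first that $\tau$ is finite. Fix $0<\varepsilon<\min(1,\tau-1)$, take $\bar\sigma$ from Lemma 4, and let $v$ be a final witness. With overwhelming probability the following all hold.

- If $v\notin\mathcal V(\bar\sigma)$, then $X\le(1+\varepsilon)n\le Tp$.
- If $v\in\mathcal V(\bar\sigma)\setminus\mathcal V(1+\varepsilon)$, then Lemma 6 gives $X\le Tp/(1+\varepsilon)+o(n)\le Tp$.
- If $v\in\mathcal V(1+\varepsilon)$, then the bound of Lemma 6 holds with $\sigma=1+\varepsilon$.

In every case,
$$X\le Tp+(2H(1+\varepsilon)+2\varepsilon)\,n/\ln n.\tag{5}$$
Since $H(1+\varepsilon)\to\ln2$ as $\varepsilon\to0$, this is the required bound.

Now suppose that $\tau=\infty$. Let $T_0=\lceil4n/p\rceil$. Let $X_0$ be the number of answers up to time $T_0$, and let $D$ be the dimension of the kernel at that time. By Lemma 1,
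$$E[X]\le E[X_0+D]+(T-T_0)p.$$
If $X_0\le2n$, then $X_0+D\le T_0p$.

If $X_0>2n$, then on the event of Lemma 4 for the first $T_0$ queries, every witness lies in $\mathcal V(\bar\sigma)$. The kernel is then covered by the coordinate hyperplanes together with the subspaces of Lemma 3(a). It must lie in a single one of these, and it lies in no coordinate hyperplane. Hence $D=O(n^{0.9})$.

Applying (5) to the first $T_0$ queries now gives $E[X_0+D]\le T_0p+(2+o(1))n/\log_2n$. □

### 5.2 An Unknown Number of Queries

Now let a randomized online auditor run without knowing $T$. Its *guarantee* is the infimum, over $T\ge1$, of its expected number of answers up to time $T$ divided by $U_0(n,T)$.

THEOREM 5. *The best possible guarantee is $1/2+o(1)$.*

PROOF. By Theorem 3, tossing a fair coin between the greedy and balanced auditors guarantees $1/2-o(1)$.

For the converse, fix $\delta>0$ and $\sigma\ge1$. By Lemmas 2 and 3(a), the probability that $\delta n$ of the first $n$ queries hit a common member of $\mathcal V(\sigma)$ is at most $e^{O(n)}(2ep/\delta)^{\delta n/2}=o(1)$.

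Let $\alpha$ be the probability that the auditor answers at least $\delta n$ of the first $n$ queries. Its ratio at $T=n$ is at most $\alpha+\delta+o(1)$. On the other hand, with probability at least $\alpha-o(1)$, every witness at time $n$ has $\rho(v)<p/\sigma$. By Lemma 1, the ratio at $T=n^2$ is then at most $1-\alpha+1/\sigma+o(1)$. The smaller of the two ratios is at most $(1+\delta+1/\sigma)/2+o(1)$. Let $\delta\to0$ and $\sigma\to\infty$. □

## 6. CONCLUSIONS

For uniformly random sum queries under classical compromise, denying safe queries first improves utility by a constant factor when the number of queries has order $n^{3/2}$. We located the threshold for online and for offline auditors, and found the optimum at this scale for every intermediate lookahead.

Three questions remain. We do not know whether the gain from lookahead, or the additional $2n/\log_2n$ answers, can be obtained in polynomial time. Below the online threshold we have shown only that the greedy auditor is within $o(n)$ answers of the optimum, and the true gap may be much smaller. Finally, it would be interesting to find the optimum for the non-static databases of [15], where updates add coordinates to the witness.

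## APPENDIX

## A. PROOF OF LEMMA 3

PROOF. (a) Let $v\in\mathcal V(\sigma)$ and apply (2) with $n'=n^{0.9}$. The progression has size $O(n^{0.6-0.45k})$ and contains a nonzero number, so its rank is $k=1$. After rescaling $v$, all but $n^{0.9}$ entries are therefore nonzero integers of absolute value at most $K=n^{0.2}$.

Let $J$ consist of the exceptional coordinates and the coordinates whose value occurs fewer than $n^{0.7}$ times among the rest. Then $|J|\le3n^{0.9}$. Divide $v$ by the greatest common divisor of the entries outside $J$, and let $u$ be the vector formed by those entries. Write $\|y\|_{\mathbb Z}$ for the distance from $y$ to the nearest integer. Conditioning on the query bits in $J$ and using Fourier inversion, we get
$$\rho(v)\le\int_{-1/2}^{1/2}\prod_{i\notin J}|\cos(\pi u_i\theta)|\,d\theta\le\int_{-1/2}^{1/2}\exp\Big(-\frac{\pi^2}2\sum_{i\notin J}\|u_i\theta\|_{\mathbb Z}^2\Big)d\theta.$$
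For $|\theta|\le1/(2K)$ the sum equals $\theta^2\|u\|_2^2$. This range contributes at most $\sqrt{2/\pi}/\|u\|_2$.

For $1/(2K)<|\theta|\le1/2$, we claim that some entry $a$ of $u$ has $\|a\theta\|_{\mathbb Z}\ge1/(2K)$. Suppose not, and let $m_a$ be the integer nearest to $a\theta$. Then $|am_b-bm_a|<1$ for any two entries $a,b$, so all the ratios $m_a/a$ coincide. The reduced denominator of this ratio divides every entry, so the ratio is an integer. It lies within $1/(2K)$ of $\theta$, which is impossible.

The value $a$ given by the claim occurs at least $n^{0.7}$ times. So the integrand is at most $\exp(-n^{0.3})$ in the second range.

Since $\rho(v)\ge p/\sigma$, we conclude that $\|u\|_2^2\le(1+o(1))\sigma^2n$. Extend $u$ by ones on $J$. Then $\|u\|_2^2\le\tilde\sigma^2n$ for some $\tilde\sigma=(1+o(1))\sigma$ with $\tilde\sigma\ge\sigma$, independent of $v$. Also, $v$ lies in the span of $u$ and $\{e_i:i\in J\}$.

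There are $e^{o(n)}$ choices of $J$. For every $\beta>0$ there are at most $e^{\beta\tilde\sigma^2n}Z(\beta)^n$ choices of $u$, and hence at most $e^{H(\tilde\sigma)n}$. Finally, continuity and (4) show that $H$ is uniformly continuous as a function of $\ln\sigma$. Thus $H(\tilde\sigma)=H(\sigma)+o(1)$ uniformly.

(b) For $\sigma\le n^{0.1}$, use (a), (4) and $\sqrt{2\pi e}<5$. For larger $\sigma$, apply (2) with $n'=n^{1-\eta/10}$. The rank $k$ is at least 1, so
$$|\Gamma|=O(\sigma n^{\eta/20})=O(\sigma^{1+\eta/2}).$$
Record $k$ and $K_1,\dots,K_k$. For each entry of $v$, record either its coefficients $(j_1,\dots,j_k)$ or the fact that it is exceptional. The number of possible records is at most $n^{O(1)}\big(O(\sigma^{1+\eta/2})\big)^n\le\sigma^{(1+\eta)n}$.

Given the record, $v$ is a linear function of the $k$ generators and the at most $n'$ exceptional entries. It therefore lies in a subspace of dimension at most $k+n'$ that the record determines. □

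## B. PROOF OF LEMMA 7

PROOF. Restrict the distribution attaining $H(\sigma)$ to $\{\pm1,\dots,\pm K\}$ and normalize it. Call the result $\nu$, with second moment $s^2$ and entropy $h$. As $K\to\infty$, we have $s\to\sigma$ and $h\to H(\sigma)$. Put $\lambda=\ell/s$. By continuity it suffices, for fixed $K$ and small $\eta>0$, to find with probability $1-o(1)$ a full vector with $\rho(v)\sim p/s$ and at least $(1-\eta)\mu(\lambda,h-2\eta)n$ hits.

**The candidates:** Take $\lfloor\nu(k)n\rfloor$ copies of each value $k$, and add $O(1)$ ones to make $n$ entries. The arrangements of these entries form $e^{(h+o(1))n}$ vectors $v$. Each has $\sum_iv_i=O(1)$, and all have the same hit probability
$$r=\int_{-1/2}^{1/2}\cos\Big(\pi\theta\sum_iv_i\Big)\prod_i\cos(\pi v_i\theta)\,d\theta.$$
Substitute $\theta=y/\sqrt n$. The integrand tends to $e^{-\pi^2s^2y^2/2}$. The entries equal to $\pm1$ bound its absolute value by $e^{-\Omega(y^2)}$. Dominated convergence gives $r\sim p/s$.

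Call $v$ and $w$ *close* if $w-av$ has at most $\delta n$ nonzero entries for some scalar $a$, where $0<\delta<1$. This relation is symmetric, and $a$ must be one of at most $4K^2$ ratios. So each vector is close to at most $4K^2\sum_{j\le\delta n}\binom nj(2K)^j$ vectors. For small $\delta$, greedy selection gives a set $\mathcal C$ of at least $e^{(h-\eta)n}$ vectors, no two of them close. By (1) with $k=2$, distinct $v,w\in\mathcal C$ satisfy $\rho(\{v,w\})=O(1/n)$.

**The second moment:** Let $m=\lceil\mu(\lambda,h-2\eta)n\rceil$ and $\Lambda=Lr\sim\lambda n$. Let $Y$ count the members of $\mathcal C$ with exactly $m$ hits. The quantities $m^2/L$, $mr$ and $Lr^2$ are all $O(\sqrt n)$. So a given vector is counted with probability
$$P=\binom Lmr^m(1-r)^{L-m}=\frac{e^{-\Lambda}\Lambda^m}{m!}\,e^{O(\sqrt n)}=e^{-(h-2\eta+o(1))n}.$$
Hence $E[Y]\to\infty$.

For distinct $v,w\in\mathcal C$, put $r'=\rho(\{v,w\})$ and $\kappa=Lr'=O(\sqrt n)$. Summing over the number $j$ of common hits, the probability that both are counted is at most
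$$\sum_{j=0}^m\frac{\kappa^j}{j!}\left(\frac{\Lambda^{m-j}}{(m-j)!}\right)^2(1-2r+r')^{L-2m}
\le P^2e^{O(\sqrt n)}\sum_{j\ge0}\frac{(\kappa m^2/\Lambda^2)^j}{j!}=P^2e^{O(\sqrt n)}.$$
Therefore $\Pr\{Y>0\}\ge E[Y]^2/E[Y^2]\ge e^{-O(\sqrt n)}$.

**Concentration:** Let $G$ be the largest number of hits on a member of $\mathcal C$. Changing one query changes $G$ by at most 1, and the event $G\ge j$ is certified by $j$ queries. For such a variable, Talagrand's inequality [2, Theorem 7.7.1] states that
$$\Pr\{G\le m-t\sqrt m\}\,\Pr\{G\ge m\}\le e^{-t^2/4}.$$
Taking $t=\eta\sqrt m$ gives $\Pr\{G\le(1-\eta)m\}\le\exp(-\eta^2m/4+O(\sqrt n))=o(1)$. □

## C. PROOF OF LEMMA 8

PROOF. Let $Y$ count the balanced sign vectors that are hit by all $m$ queries. There are $2^np$ balanced sign vectors, and a random even query hits a given one with probability $2p$.

Suppose that two of them, $v$ and $w$, differ in $j$ coordinates. Then $(v-w)/2$ and $(v+w)/2$ are balanced sign vectors on disjoint supports of sizes $j$ and $n-j$. So a random even query hits both $v$ and $w$ with probability $2p_jp_{n-j}$. Consequently
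$$\frac{E[Y^2]}{E[Y]^2}=E[R_J^m],\qquad R_j=\frac{p_jp_{n-j}}{2p^2},$$
where $J$ is the Hamming distance between two independent random balanced sign vectors.

Fix a small $\gamma>0$. Since $\Pr\{J=j\}\le\binom nj/(2^np)$, the event $\min(J,n-J)<\gamma n$ has probability at most $2^{-(1-\varepsilon/4)n}$. Also $p_jp_{n-j}\le p$, so $R_j\le1/(2p)\le\sqrt n$ and $R_j^m\le2^{(1-\varepsilon/2)n}$. This event therefore contributes $o(1)$.

For $\gamma n\le j\le(1-\gamma)n$, put $y=1-2j/n$. The estimate for $p_k$ gives
$$R_j=\frac{1+O(1/n)}{\sqrt{1-y^2}}\le\exp\big(C(y^2+1/n)\big),$$
where $C$ depends only on $\gamma$. The variable $J/2$ is hypergeometric with mean $n/4+O(1/n)$. By Hoeffding's inequality, $\Pr\{|1-2J/n|\ge z\}=O(e^{-cnz^2})$ for an absolute constant $c>0$. Since $m=o(n)$, integrating this tail bound gives
$$E\Big[\exp\Big(Cm\big((1-2J/n)^2+1/n\big)\Big)\Big]=1+o(1).$$
Thus $E[Y^2]\le(1+o(1))E[Y]^2$, and so $\Pr\{Y>0\}\to1$. □
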